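# Tree Automata for Context-Free Languages: How to Avoid the Subset Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every context-free language is the yield of a set of skeletal trees accepted by a deterministic bottom-up tree automaton. The classical construction of this automaton is exponential in the size $g$ of the grammar. We show that the exponential growth disappears if the skeletons may be chosen freely, even without unary nodes or empty leaves. Over every fixed alphabet, polynomially many transitions suffice. Over unrestricted alphabets, the worst case is $g^{(1/2+o(1))\log_2 g}$ transitions for binary skeletons and $g^{(0.393\ldots+o(1))\log_2 g}$ for skeletons of arbitrary rank, with matching upper and lower bounds. This also determines, to the same precision, the cost of invertible Chomsky normal form and of recognition by finite groupoids.

## 1. Introduction

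A context-free language can be learned from queries if the teacher deals with trees rather than strings. It is enough to use *skeletal trees* [LJ], which show how a string is bracketed but carry no nonterminal labels. Sakakibara [Sak] proved this by extending the algorithm of Angluin [Ang] to deterministic bottom-up finite tree automata, called fta's below. Drewes and Högberg [DH] removed the dead state from this approach. Their learner constructs the minimal *partial* fta, in time polynomial in the size of that automaton and of the counter-examples.

These bounds refer to an automaton, whereas a context-free language is usually measured by its grammar. The skeletons of a grammar may require an exponentially larger fta. However, many different tree languages have the same yield, and someone who only wants to convey the string language may use any of them. We therefore ask:

*Given a grammar of size $g$ with $k$ terminal letters, how large is the smallest partial fta whose accepted trees yield the same strings?*

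We exclude unary nodes and empty leaves, since either can be used to spell out nonterminal labels at polynomial cost. A skeleton is then just a bracketing of its yield.

For binary skeletons, the question concerns two classical notions. A partial fta is an *invertible* grammar in Chomsky normal form, that is, one in which distinct rules have distinct right-hand sides (several start symbols being allowed). A total fta is a finite groupoid recognizing the language. Invertible grammars go back to McNaughton [McN] and Gray and Harrison [GH] (see also [Eng, Exercise 3.29]), and recognition by groupoids is studied in [BLM]. The known route to both normal forms is the subset construction [TW], which keeps the skeletons and is exponential. We know of no earlier subexponential upper bound, and of no superpolynomial lower bound that holds for every choice of skeletons. An analogous question for string automata, determinization up to Parikh equivalence, is treated in [LPS].

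Our answer depends on the available internal symbols through a single number $\rho$, the exponential growth rate of the number of bracketings. For binary skeletons $\rho=4$, and for skeletons of arbitrary rank $\rho=3+2\sqrt2$. Labelled internal nodes are covered as well. Let $D(g,k)$ be the number of transitions needed in the worst case. We prove that for every $\varepsilon>0$ there is a constant $C$ with

$$g^{(1-\varepsilon)\log_\rho k-C}\ \le\ D(g,k)\ \le\ g^{(1+\varepsilon)\log_\rho k+C}\qquad(2\le k\le g).$$

The idea behind the upper bound is that a bracketing can stand in for a nondeterministic guess. A string of $s\approx\log_\rho g$ symbols has enough bracketings to name a rule of the grammar. We cut derivation trees into parts of about this length. The automaton memorizes a part, reads the name of a rule from its bracketing, checks it, and forgets the part. This costs about $k^s$ transitions. Spreading the name of a state or nonterminal over logarithmically many letters is an idea used by Crespi Reghizzi and San Pietro [CS1], [CS2] in homomorphic characterizations, where the name is written into an enlarged alphabet. Here it has to be written into the shape of the tree, and three problems arise.

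1. The automaton must recognize where a part ends. We use shapes whose root differs from all their other nodes in a way that can be tested locally.
2. A part may have few leaves, many of them nonterminals. It is then too short to name a rule, while extending it would force the automaton to remember too many nonterminals. We let every nonterminal carry a spare digit, so that a constant number of nonterminals together supply the missing name.
3. Cutting a binary tree produces parts of up to $2s$ leaves, which would double the exponent. We process a long part in two stages that share one guess.

The lower bound shows that this memorizing cannot be avoided. Although an entire tree has ample room for guesses, a subtree with few leaves does not. We construct strings whose blocks must pass a test, and we spread the name of the test so thinly over the string that no small subtree can find it out. The states at small subtrees then have to retain almost all of their yields.

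Section 2 fixes the notation. The construction is given in Section 3, and Section 4 contains the lower bound and the consequences for grammars, groupoids, and learning. Section 5 mentions what remains open.

## 2. Trees, Automata, and Grammars

We write $[n]$ for $\{1,\dots,n\}$ and $\lambda$ for the empty sequence. Throughout, $\Gamma$ is a fixed set of *internal symbols*, all of rank at least 2. It contains a binary symbol $\sigma$ and, for some constant $\mu$, at most $\mu$ symbols of each rank. The set of trees with internal nodes labelled in $\Gamma$ and leaves labelled in a set $X$ is $\mathrm T_\Gamma(X)$. The *yield* of a tree is its string of leaves. A *forest* is a nonempty sequence of trees, and its yield is the concatenation of their yields. A *comb* is a leaf or a tree of the form $\sigma[\cdots\sigma[\sigma[a_1,a_2],a_3]\cdots,a_n]$ with leaves $a_1,\dots,a_n$.

A *shape* is a tree in $\mathrm T_\Gamma(\{\bullet\})$. Let $\nu_\ell$ be the number of shapes with $\ell$ leaves. Such a shape has fewer than $2\ell$ nodes, fewer than $\ell$ of them internal, so $\nu_\ell\le(16\mu)^\ell$. Joining two shapes by $\sigma$ shows that $\nu_{i+j}\ge\nu_i\nu_j$. By Fekete's lemma, the limit $\rho=\lim_{\ell\to\infty}\nu_\ell^{1/\ell}$ exists, and

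$$\nu_\ell\le\rho^\ell\qquad\text{for all }\ell\ge1.$$

For $\Gamma=\{\sigma\}$, the $\nu_\ell$ are the Catalan numbers and $\rho=4$. Hence $\rho\ge4$ in all cases. If $\Gamma$ has exactly one symbol of every rank $r\ge2$, they are the little Schröder numbers and $\rho=3+2\sqrt2$ (see [FS]).

Let $X$ be a finite set of *letters*, regarded as symbols of rank 0. An *fta* $A=(\Sigma,Q,\delta,F)$ consists of a finite alphabet $\Sigma\subseteq\Gamma\cup X$, a finite set $Q$ of states, a set $F\subseteq Q$ of accepting states, and a partial function $\delta$ that maps pairs $(q_1\cdots q_r,f)$, with $f\in\Sigma$ of rank $r$, to states. The number of *transitions*, $|\delta|$, is the size of its domain. As usual, $\delta$ is extended to trees by evaluating them from the leaves upwards, and to forests componentwise. A tree $t$ is accepted if $\delta(t)$ is defined and lies in $F$. An accepted tree remains accepted when a subtree is replaced by another with the same state. We write $\mathit{yield}(A)$ for the set of yields of accepted trees.

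The *size* of a context-free grammar $G$ is the sum of $1+|\gamma|$ over its rules $Y\to\gamma$. Chain rules and erasing rules are permitted. Since yields are nonempty, we let $L(G)$ denote the set of nonempty terminal strings generated by $G$.

**Definition 2.1.** $D(g,k)$ is the least number $d$ such that, for every context-free grammar $G$ of size at most $g$ with at most $k$ letters, some fta $A$ with at most $d$ transitions satisfies $\mathit{yield}(A)=L(G)$.

**Example 2.2.** Let $n\ge2$ and $L=\{uu'\mid u,u'\in\{0,1\}^n,\ u\ne u'\}$. This language has a left-linear grammar of size $O(n^2)$, whose skeletons are combs. An fta accepting these combs needs $2^n$ states, since it must distinguish all first halves.

A different bracketing can point to a position at which the halves differ. Use states $(p,i,a)$, meaning that $p$ letters have been read, position $i$ is selected, and the letter at that position is $a$. Put

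$$\begin{aligned}
\delta(\lambda,a)&=(1,1,a),\\
\delta((p,i,a)(1,1,a'),\sigma)&=(p+1,i,a)&&\text{if }p<2n\text{, unless }p+1=i+n\text{ and }a=a',\\
\delta((p,1,a)(2,1,a'),\sigma)&=(p+2,p+1,a')&&\text{if }p<n,
\end{aligned}$$

and accept if $p=2n$. A comb selects position 1, while bracketing the letters at positions $i$ and $i+1$ together selects position $i$. This fta has yield $L$ and only $O(n^2)$ transitions.

In intermediate constructions we allow a grammar to have a finite set of nonempty start strings, called *axioms*. Its *sentential forms* are the strings derivable from axioms. A grammar with nonterminal set $N$ is in *product form* if its axioms are single symbols and, for every $P\in N$, there are sets $l(P),r(P)\subseteq N\cup X$ such that the rules for $P$ are exactly the rules $P\to YY'$ with $Y\in l(P)$ and $Y'\in r(P)$. The following lemma is a variant of the usual binary normal form.

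**Lemma 2.3.** *For every grammar $G$ of size at most $g$, the language $L(G)$ has a grammar in product form with at most $g$ nonterminals.*

*Proof.* Break up long right-hand sides in the usual way, so that all have length at most 2. At most $g$ of the resulting rules have a right-hand side of length 2. These rules are the new nonterminals. For a symbol $Y$ of the binarized grammar, let $K(Y)$ consist of all letters $a$ with $Y\Rightarrow^*a$ and all rules $Z\to Z_1Z_2$ with $Y\Rightarrow^*Z$. For $P=(Z\to Z_1Z_2)$, put $l(P)=K(Z_1)$ and $r(P)=K(Z_2)$. The axioms are the elements of $K(S)$, where $S$ is the old start symbol.

By induction on $|w|$, a nonempty terminal string $w$ is derivable from $Y$ if and only if the new grammar derives it from an element of $K(Y)$. The case $|w|=1$ and the "if" direction are immediate. If $|w|\ge2$, consider the lowest node in a derivation tree of $Y\Rightarrow^*w$ whose yield is all of $w$. It applies a rule $Z\to Z_1Z_2$ belonging to $K(Y)$, and both children have nonempty yields. The induction hypothesis applies to these. □

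For a grammar in product form, let $\mathit{Left}(P)$ and $\mathit{Right}(P)$ be the sets of strings over $N\cup X$ derivable from elements of $l(P)$ and $r(P)$, respectively. Then

$$P\Rightarrow^*\alpha\beta\qquad\text{for all }\alpha\in\mathit{Left}(P)\text{ and }\beta\in\mathit{Right}(P).\tag{1}$$

## 3. Constructing a Small Automaton

We first give a condition under which the rules of a grammar can be told apart by their bracketings. We then transform an arbitrary grammar so that it meets this condition. The construction has two integer parameters $h>B\ge3$. In the end, $B$ will be a constant and $h$ will be close to $\frac12\log_\rho g$.

**Definition 3.1** (Code Shape). An internal node of a tree is *marked* if the subtree at its last child has more than $B$ leaves. A *code shape of type $(i,j)$*, where $i\ge1$ and $j>B$, is a shape $\sigma[\theta_1,\theta_2]$ such that $\theta_1$ has $i$ leaves, $\theta_2$ has $j$ leaves, and neither contains a marked node.

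Thus the root of a code shape is its only marked node. For large $B$, this restriction hardly affects the growth rate.

**Lemma 3.2.** *For all $i\ge1$ and $j>B$, there are at least $\max(1,\nu_B^{(i+j)/B-2})$ code shapes of type $(i,j)$.*

*Proof.* Start with $\theta=\bullet$. Replace $\theta$ by $\sigma[\theta,\theta']$ a total of $\lfloor(i-1)/B\rfloor\ge i/B-1$ times, each time with an arbitrary shape $\theta'$ that has $B$ leaves. Continue with $\theta'=\bullet$ until there are $i$ leaves. No node is marked, and different choices give different shapes. Do the same for $j$ and join the two results by $\sigma$. □

**Definition 3.3** (Codable Grammar). A *cut* of a string $\gamma$ is a factorization $\gamma=\gamma_1\gamma_2$ with $|\gamma_1|\ge1$ and $|\gamma_2|>B$. The two factors are its *halves*. A grammar, together with a cut of each string that occurs as a right-hand side, is *codable* if the number of rules with right-hand side $\gamma_1\gamma_2$ never exceeds the number of code shapes of type $(|\gamma_1|,|\gamma_2|)$.

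**Lemma 3.4.** *Let $H$ be a codable grammar, and let $\mathcal H$ be the set of its symbols, axioms, and halves of right-hand sides. Suppose that all strings in $\mathcal H$ have length at most $\ell$. Then there is an fta $A$ with $\mathit{yield}(A)=L(H)$ and*

$$|Q|\le2\ell\rho^\ell|\mathcal H|,\qquad|\delta|\le|Q|+|Q|^2.$$

*Proof.* To every rule $V\to\gamma_1\gamma_2$ assign a tree $\sigma[t_1,t_2]$ whose shape is a code shape and in which $t_i$ has yield $\gamma_i$. Since $H$ is codable, distinct rules can be given distinct trees. To every axiom assign the comb with that yield.

Let $Q$ consist of the symbols of $H$, all subtrees of the trees $t_1,t_2$ above, and all subtrees of the combs. The combs assigned to axioms are the accepting states. There are three kinds of transitions:

- $\delta(\lambda,a)=a$ for every letter $a$;
- $\delta(q_1\cdots q_r,f)=f[q_1,\dots,q_r]$ whenever $f\in\Gamma$ and this tree belongs to $Q$;
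- $\delta(t_1t_2,\sigma)=V$ whenever $\sigma[t_1,t_2]$ is assigned to a rule with left-hand side $V$.

No tree in $Q$ contains a marked node, whereas the tree of a rule has a marked root. Hence transitions of the second and third kinds do not conflict, and $\delta$ is a partial function. Every state is a subtree of one of the at most $\rho^\ell|\mathcal H|$ trees with yield in $\mathcal H$, which gives the bound on $|Q|$. There are at most $|Q|$ transitions of the first two kinds and at most $|Q|^2$ of the third.

It remains to show that, for $q\in Q$ and $w\in X^+$, the yield of $q$ derives $w$ in $H$ if and only if $\delta(t)=q$ for some tree $t$ with yield $w$. The "if" direction follows by structural induction on $t$. For the converse, use induction on $|w|$. The claim is clear if $q$ is a letter. If $q=f[q_1,\dots,q_r]$, then $w=w_1\cdots w_r$, where the yield of $q_i$ derives $w_i$. All $w_i$ are nonempty and thus shorter than $w$, so the induction hypothesis and a transition of the second kind give $t$. If $q$ is a nonterminal, apply the same argument to the tree $\sigma[t_1,t_2]$ of the first rule used, and finish with a transition of the third kind. □

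Now let $G$ be a grammar in product form with letters $X$ and nonterminals $N$, where $|X|\le k$ and $|N|\le g$. Put $c=B+2$. A string over $N\cup X$ is *light* if it has length less than $2h$ and fewer than $c$ occurrences of nonterminals. Otherwise it is *heavy*. A *step* is a triple $(P,\alpha,\beta)$ such that $\alpha\in\mathit{Left}(P)$ and $\beta\in\mathit{Right}(P)$ are light and $\alpha\beta$ is heavy.

**Lemma 3.5.** *Every sentential form of $G$ can be derived from a light sentential form by using only rules $P\to\alpha\beta$ such that $(P,\alpha,\beta)$ is a step.*

*Proof.* Use induction on the length. In a derivation tree of a heavy sentential form, choose a lowest node with heavy yield. It is not a leaf, since single symbols are light. Its label $P$ and the yields $\alpha,\beta$ of its children form a step. Replacing this occurrence of $\alpha\beta$ by $P$ gives a shorter sentential form. □

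Next we add the spare digits. Let $d=\lceil(2g)^{1/(c-1)}\rceil$ and $\hat N=N\times\{0,\dots,d\}$. We call $z$ the *digit* of $(P,z)$, and identify $P$ with $(P,0)$. Since $|\hat N|\le2gd\le d^c$, we can fix an injection

$$\mathit{code}\colon\hat N\to[d]^c.$$

The nonterminals of the new grammar $H$ are the elements of $\hat N$, a new symbol $S$, and the *auxiliary symbols* $\overrightarrow W_{V,\gamma}$ and $\overleftarrow W_{V,\gamma}$ that occur below. We say that such a symbol *stores* $\gamma$. For every step $(P,\alpha,\beta)$ and every $V=(P,z)\in\hat N$, we include the following rules.

**(a)** If $|\alpha\beta|<2h$, then $\alpha\beta$ has at least $c$ occurrences of nonterminals. Give the first $c$ of them the digits of $\mathit{code}(V)$, in order, and call the resulting string $\gamma$. Include $V\to\gamma$.

**(b)** If $2h\le|\alpha\beta|\le2h+2B+1$, include $V\to\alpha\beta$.

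**(c)** If $|\alpha\beta|\ge2h+2B+2$ and $|\alpha|\ge|\beta|$, write $\beta=\beta_1\beta_2$ with $|\alpha\beta_1|=2h$. Include

$$V\to\overrightarrow W_{V,\beta_1}\,\beta_2\qquad\text{and}\qquad\overrightarrow W_{V,\beta_1}\to\alpha\beta_1.$$

**(d)** If $|\alpha\beta|\ge2h+2B+2$ and $|\alpha|<|\beta|$, write $\alpha=\alpha_2\alpha_1$ with $|\alpha_1\beta|=2h$. Include

$$V\to\alpha_2\,\overleftarrow W_{V,\alpha_1}\qquad\text{and}\qquad\overleftarrow W_{V,\alpha_1}\to\alpha_1\beta.$$

Finally, include $S\to\gamma$ for every light sentential form $\gamma$ of $G$ with $|\gamma|\ge B+2$. The axioms of $H$ are $S$ and the remaining light sentential forms.

In case (c) we have $h<|\alpha|<2h$, so that $1\le|\beta_1|<h$ and $|\beta_2|\ge2B+2$. Case (d) is symmetric.

**Lemma 3.6.** $L(H)=L(G)$.

*Proof.* For every step $(P,\alpha,\beta)$ and every digit $z$, the nonterminal $(P,z)$ derives in $H$ a string that equals $\alpha\beta$ up to digits. Every light sentential form of $G$ is a sentential form of $H$. Thus $L(G)\subseteq L(H)$ by Lemma 3.5.

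Conversely, we may assume that in a terminal derivation of $H$ every auxiliary symbol is rewritten as soon as it appears. Suppose that $V\to\overrightarrow W_{V,\beta_1}\beta_2$, with $V=(P,z)$, is followed by $\overrightarrow W_{V,\beta_1}\to\alpha'\beta_1$. These rules may come from different steps. However, the first guarantees $\beta_1\beta_2\in\mathit{Right}(P)$ and the second guarantees $\alpha'\in\mathit{Left}(P)$. By (1), $P\Rightarrow^*\alpha'\beta_1\beta_2$ in $G$. The same argument applies to (d). Once digits are erased, the rules in (a) and (b) are also derivations in $G$. As the derivation starts from a sentential form of $G$, possibly after rewriting $S$, its result lies in $L(G)$. □

Let the *weight* of a string be its length after each auxiliary symbol has been replaced by the string it stores. The weight is never less than the length.

**Lemma 3.7.** *Every right-hand side of $H$ has a cut whose halves have weight at most $h+2B+1$. With these cuts, $H$ is codable provided that*

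$$\nu_B^{2h/B-2}\ \ge\ (2h+1)\,|\hat N|.\tag{2}$$

*Proof.* A right-hand side $\gamma$ without auxiliary symbols satisfies $B+2\le|\gamma|\le2h+2B+1$. Let its second half consist of the last $\min(h,|\gamma|-1)>B$ symbols. The first half then has length $\max(|\gamma|-h,1)\le h+2B+1$.

For $\overrightarrow W_{V,\beta_1}\beta_2$, let the second half consist of the last $\min(h,|\beta_2|-B-1)>B$ symbols. The first half has weight

$$\max(|\beta_1\beta_2|-h,\ |\beta_1|+B+1)\le h+B+1.$$

Here both halves have more than $B$ symbols, so the mirror image of this cut works for $\alpha_2\overleftarrow W_{V,\alpha_1}$.

We now count the rules with a given right-hand side $\gamma$.

- If $\gamma$ contains an auxiliary symbol, that symbol determines the left-hand side.
- Otherwise, if $\gamma$ contains a nonterminal with a nonzero digit, the rule comes from (a). The digits determine the left-hand side, because $\mathit{code}$ is injective.
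- Otherwise, if $|\gamma|<2h$, the left-hand side is $S$.
- Otherwise, the left-hand side is $V$, $\overrightarrow W_{V,\beta_1}$, or $\overleftarrow W_{V,\alpha_1}$, where $V\in\hat N$, $\beta_1$ is a suffix of $\gamma$, $\alpha_1$ is a prefix of $\gamma$, and both are shorter than $h$. There are at most $(2h+1)|\hat N|$ possibilities.

In the first three cases one code shape suffices. In the last case $|\gamma|\ge2h$, so Lemma 3.2 and (2) provide enough of them. □

It remains to choose the parameters.

**Theorem 3.8.** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and $\Gamma$, with the following property. If $2\le k\le g$ and $G$ is a context-free grammar of size at most $g$ with at most $k$ letters, then $L(G)=\mathit{yield}(A)$ for an fta $A$ with*

$$|Q|\le g^{\frac{1+\varepsilon}{2}\log_\rho k+C}\qquad\text{and}\qquad|\delta|\le g^{(1+\varepsilon)\log_\rho k+C}.$$

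*Proof.* Since $\nu_B^{1/B}$ tends to $\rho$, we can fix $B\ge3$ such that

$$\xi:=(1+\varepsilon)\log_\rho\nu_B^{1/B}>1+\frac1{B+1}.$$

Put $h=\lceil\frac{1+\varepsilon}2\log_\rho g\rceil$. Then $\nu_B^{2h/B}\ge g^\xi$, whereas $|\hat N|=O(g^{1+1/(B+1)})$. Hence $h>B$ and (2) hold for all $g\ge g_0$, where $g_0$ is a constant. We may assume $g\ge g_0$: for smaller $g$, the construction with $g_0$ in place of $g$ gives automata of bounded size, which are covered by increasing $C$.

Bring $G$ into product form by Lemma 2.3 and construct $H$. By Lemmas 3.6 and 3.7, Lemma 3.4 applies with $\ell=h+2B+1$ and gives an fta with yield $L(G)$.

To estimate $|\mathcal H|$, consider the nonempty strings over $\hat N\cup X$ of length at most $\ell$ with at most $2c$ occurrences of nonterminals. There are at most $\ell k^\ell(\ell|\hat N|+1)^{2c}$ of them. Every element of $\mathcal H$ other than $S$ either is such a string or arises from one by contracting a prefix or suffix shorter than $h$ into an auxiliary symbol. Therefore

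$$|\mathcal H|\le1+(1+2h|\hat N|)\,\ell\,k^\ell\,(\ell|\hat N|+1)^{2c}.$$

The numbers $\ell$, $\rho^\ell$, $|\hat N|$, and $k^{\ell-h}$ are all $g^{O(1)}$, and $c$ is a constant. Lemma 3.4 thus gives $|Q|\le g^{O(1)}k^h$ and $|\delta|\le g^{O(1)}k^{2h}$. The theorem follows because $k^{\log_\rho g}=g^{\log_\rho k}$ and rounding $h$ up costs a factor of at most $k^2\le g^2$. □

## 4. Optimality and Consequences

We now construct finite languages for which no choice of skeletons is substantially better. The construction has positive integer parameters $e,\kappa,\ell,m$. We put

$$n=2^m,\qquad k_0=2^{e\kappa},\qquad\Lambda=m(\ell+1),\qquad\tau=m\kappa\ell+2.$$

We need $n$ linear tests such that any $\tau$ of them almost determine the tested object. This is list decodability from erasures (see [Gur]), and the usual random choice provides it.

**Lemma 4.1.** *There are vectors $v_b\in\mathbb F_2^{\kappa\ell}$, indexed by $b\in\{0,1\}^m$, with the following property. If $J\subseteq\{0,1\}^m$ and $|J|\ge\tau$, then at most $n^e$ matrices $M\in\mathbb F_2^{e\times\kappa\ell}$ have any prescribed values $Mv_b$, $b\in J$.*

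*Proof.* Treating the rows of $M$ separately, it suffices that the $v_b$ with $b\in J$ always span a subspace of codimension less than $m$. This is trivial if $\kappa\ell<m$. Otherwise, choose the vectors independently and uniformly. There are at most $2^{m\kappa\ell}$ subspaces of codimension $m$, and each contains a given $v_b$ with probability $1/n$. The probability that one of them contains $v_b$ for $\tau$ different indices is at most

$$2^{m\kappa\ell}\binom n\tau n^{-\tau}\le\frac{2^{m\kappa\ell}}{\tau!}\le\frac{2^{m\kappa\ell}}{2^{\tau-1}}<1.\qquad\square$$

Fix such vectors. The alphabet is the disjoint union of the $k_0$ *data letters*, which are the matrices in $\mathbb F_2^{e\times\kappa}$, and the $2^{e+1}$ *control letters*, which are the pairs in $\{0,1\}\times\mathbb F_2^e$. A *block* is a string of $\ell$ data letters. We regard it as an $e\times\kappa\ell$ matrix by placing its letters side by side. For an index $b=b_1\cdots b_m\in\{0,1\}^m$ and a tuple $x=(x_1,\dots,x_m)$ of blocks, let

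$$w(b,x)=x_1\,(b_1,x_1v_b)\;x_2\,(b_2,x_2v_b)\;\cdots\;x_m\,(b_m,x_mv_b).$$

Let $L$ be the set of all these strings. Each has length $\Lambda$ and determines $b$ and $x$. An interval of at most $\ell$ positions contains at most one control position and meets at most two blocks.

**Lemma 4.2.** *$L$ has a grammar in Chomsky normal form with at most $2^\kappa k_0+2^{e+1}+2\cdot4^en\Lambda$ rules.*

*Proof.* For every data letter $a$ and every $u\in\mathbb F_2^\kappa$, take the rule $E_{u,au}\to a$. For every control letter $a$, take $E'_a\to a$.

A nonterminal $R_{b,i,y}$, with $i\in[\Lambda]$ and $y\in\mathbb F_2^e$, generates the suffixes starting at position $i$, given the index $b$ and the contribution $y$ of the earlier letters of the current block to its product with $v_b$. If $i$ is the $p$th position of a block and $u$ is the $p$th segment of length $\kappa$ of $v_b$, take

$$R_{b,i,y}\to E_{u,y'}\,R_{b,i+1,y+y'}\qquad(y'\in\mathbb F_2^e).$$

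If $i=j(\ell+1)<\Lambda$, take $R_{b,i,y}\to E'_{(b_j,y)}R_{b,i+1,0}$. For the last position, take $R_{b,\Lambda,y}\to(b_m,y)$. These are at most $4^en\Lambda$ rules. Finally, the start symbol receives the right-hand sides of all $R_{b,1,0}$, which adds at most $2^en$ rules. □

Let $A=(\Sigma,Q,\delta,F)$ be any fta with $\mathit{yield}(A)=L$. For all $b$ and $x$, fix an accepted tree $t(b,x)$ with yield $w(b,x)$.

**Definition 4.3** (Frequent Piece). A *piece* of a tree $t$ is a pair $(i,\varphi)$, where $\varphi$ is the forest of subtrees at some consecutive children of a node of $t$, this forest has at most $\ell$ leaves, and its first leaf is the $i$th leaf of $t$. A pair is *frequent for $x$* if it is a piece of $t(b,x)$ for at least $\tau$ indices $b$.

The next lemma expresses that a piece has too few possible shapes to identify the index.

**Lemma 4.4.** *Suppose that*

$$2^{e+1}\,\tau\,\Lambda\,\ell\,\rho^{\ell+1}\le n.\tag{3}$$

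*Then for every $x$ there is an index $b$ such that all pieces of $t(b,x)$ are frequent for $x$.*

*Proof.* The map sending a forest of shapes $\theta_1\cdots\theta_p$ to $\sigma[\cdots\sigma[\sigma[\bullet,\theta_1],\theta_2]\cdots,\theta_p]$ is injective. So there are at most $\nu_{j+1}$ such forests with $j$ leaves, and at most $\ell\rho^{\ell+1}$ with at most $\ell$ leaves.

For fixed $x$, a piece of any $t(b,x)$ is determined by its position, its shape, and the control letter it contains, if there is one. Hence at most $T=2^{e+1}\Lambda\ell\rho^{\ell+1}$ pieces occur in these trees altogether. At most $(\tau-1)T<n$ indices $b$ can therefore have a piece in $t(b,x)$ that is not frequent. □

For a nonempty sequence $\bar q$ of states, let $Y(\bar q)$ be the set of yields of the forests $\varphi$ with $\delta(\varphi)=\bar q$. The states of a frequent piece come close to determining its yield.

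**Lemma 4.5.** *If $(i,\varphi)$ is frequent for some $x$, then $|Y(\delta(\varphi))|\le2^{e+1}n^{2e}$.*

*Proof.* Let $I$ be the interval of positions occupied by the piece, and let $J$ be the set of indices $b$ for which it is a piece of $t(b,x)$. For $b\in J$ and $u\in Y(\delta(\varphi))$, let $w_{b,u}$ arise from $w(b,x)$ by replacing the factor at $I$ with $u$. Replacing $\varphi$ in $t(b,x)$ with a forest that has the same states and yield $u$ shows that $w_{b,u}\in L$. Hence $|u|=|I|$ and $w_{b,u}=w(b',x')$ for unique $b'$ and $x'$. The tuple $x'$ depends only on $u$, because the data letters outside $I$ are those of $x$.

Divide $Y(\delta(\varphi))$ into at most $2^{e+1}$ classes according to the letter at the control position in $I$, using one class if there is no such position. Let $u$ range over a single class. Then all control letters of $w_{b,u}$ depend only on $b$, and in particular so does $b'$. The map $b\mapsto b'$ is injective on $J$: all indices in $J$ agree in the bit recorded inside $I$, if there is one, and the other bits are unchanged.

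Consequently, there are at least $\tau$ indices $b'$ for which all the products $x'_jv_{b'}$ are independent of $u$. By Lemma 4.1, each block $x'_j$ takes at most $n^e$ values. Within its class, $u$ is determined by the at most two blocks that meet $I$. So the class has at most $n^{2e}$ elements. □

**Lemma 4.6.** *If (3) holds, then*

$$|\delta|\ \ge\ \frac{k_0^\ell}{4^{e+1}\,\ell\,\Lambda\,n^{4e}}.$$

*Proof.* Given $x$, choose $b$ by Lemma 4.4. The tree $t(b,x)$ has $\Lambda>\ell$ leaves. Choose a lowest node whose subtree $f[s_1,\dots,s_r]$ has more than $\ell$ leaves. Every $s_i$ then has at most $\ell$ leaves. Let $j$ be maximal such that $s_1\cdots s_j$ has at most $\ell$ leaves. Thus $j\in[\ell]$ and $j<r$.

Both $s_1\cdots s_j$ and $s_{j+1}$ form pieces, which are frequent for $x$. Together they cover at least $\ell+1$ consecutive positions, and the first $\ell+1$ of these contain exactly $\ell$ data letters. We can therefore recover $x$ from the following information:

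1. the transition applied at the chosen node, the number $j$, and the position of the first leaf of $s_1$;
2. the yields of the two pieces, as elements of $Y(\delta(s_1\cdots s_j))$ and $Y(\delta(s_{j+1}))$;
3. the $(m-1)\ell$ data letters outside those $\ell+1$ positions.

The two sets in item 2 are determined by item 1, and Lemma 4.5 bounds their sizes. As there are $k_0^{m\ell}$ tuples $x$, we obtain

$$k_0^{m\ell}\le|\delta|\cdot\ell\Lambda\cdot\bigl(2^{e+1}n^{2e}\bigr)^2\cdot k_0^{(m-1)\ell}.\qquad\square$$

**Theorem 4.7.** *For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and $\Gamma$, such that*

$$D(g,k)\ge g^{(1-\varepsilon)\log_\rho k-C}\qquad\text{for all }2\le k\le g.$$

*This bound is witnessed by grammars in Chomsky normal form that generate finite languages.*

*Proof.* Choose $e\ge2$ such that $\eta=1-1/e$ satisfies $\eta^3\ge1-\varepsilon$. We may assume that $k$, and hence $g$, exceeds any given constant. Indeed, for bounded $k$ a sufficiently large $C$ makes the claimed bound at most 1, and the grammar $S\to a$ is a witness. Put

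$$\kappa=\left\lfloor\frac\eta e\log_2k\right\rfloor,\qquad m=\lfloor\eta\log_2g\rfloor,\qquad\ell=\lfloor\eta^2\log_\rho g\rfloor.$$

These numbers are positive, and

$$2^{-e}k^\eta\le k_0\le k^\eta,\qquad\tfrac12g^\eta\le n\le g^\eta,\qquad\rho^\ell\le g^{\eta^2}.$$

Moreover, $\ell$, $\Lambda$, and $\tau$ are $O(\log^3g)$. For sufficiently large $k$, the following three statements therefore hold.

- The alphabet has $k_0+2^{e+1}\le k$ letters.
- The grammar of Lemma 4.2 has size at most $g$, since $2^\kappa k_0=k_0^{1+1/e}\le g^{1-1/e^2}$ and $n\Lambda=o(g)$.
- Condition (3) is satisfied, since $\eta^2<\eta$.

Using $2^{e\ell}\le g^e$ and $k\le g$, Lemma 4.6 shows that every fta with yield $L$ satisfies

$$|\delta|\ \ge\ g^{-O(1)}k^{\eta\ell}\ \ge\ g^{-O(1)}k^{\eta^3\log_\rho g}\ \ge\ g^{(1-\varepsilon)\log_\rho k-O(1)}.\qquad\square$$

We now collect the consequences. A finite groupoid (a set with a binary operation) *recognizes* $L\subseteq X^+$ if letters can be mapped to its elements, and a subset $F$ chosen, so that $w\in L$ exactly when some bracketing of $w$ evaluates to an element of $F$.

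**Corollary 4.8.** *Consider the languages generated by context-free grammars of size at most $g$, over arbitrary alphabets. In the worst case, as $g\to\infty$,*

1. *the smallest fta with the given yield has $g^{(1+o(1))\log_\rho g}$ transitions;*
2. *the smallest invertible grammar in Chomsky normal form, with a set of start symbols, has size $g^{(1/2+o(1))\log_2g}$;*
3. *the smallest recognizing groupoid has $g^{(1/4+o(1))\log_2g}$ elements.*

*Over any fixed alphabet, all three quantities are bounded by a polynomial in $g$.*

*Proof.* A grammar of size $g$ uses at most $g$ letters, so the first statement follows from Theorems 3.8 and 4.7 with $k=g$. For the others, let $\Gamma=\{\sigma\}$, so that $\log_\rho g=\frac12\log_2g$. Reading $\delta(q_1q_2,\sigma)=q$ as $q\to q_1q_2$ and $\delta(\lambda,a)=q$ as $q\to a$ identifies fta's with invertible grammars in Chomsky normal form.

Adding a dead state turns an fta into a recognizing groupoid with $|Q|+1$ elements. The state bound in Theorem 3.8 thus gives the upper bound in the third statement. Conversely, a groupoid with $p$ elements gives an fta with at most $p^2+k$ transitions, and Theorem 4.7 gives the lower bound. The final assertion is Theorem 3.8 for fixed $k$. □

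For the application to learning, we use Theorems 4.3 and 4.8 of [DH]. They state that, with membership and equivalence queries of unit cost, the minimal partial fta of a regular tree language is learned in time $O(r\,|Q|\,|\delta|\,(|Q|+M))$. Here $Q$ and $\delta$ belong to that automaton, $r$ is the maximum rank, and $M$ is the maximum size of a counter-example (at least 1).

**Corollary 4.9.** *Let $G$ have size at most $g$ and at most $k$ letters, where $2\le k\le g$. There is a regular language of binary skeletal trees with yield $L(G)$ that the learner of [DH] identifies in time $g^{O(\log k)}M$. On the other hand, for every $\varepsilon>0$ there is a constant $C$ such that, for some such $G$, every learner that returns an fta must output at least $g^{(1-\varepsilon)\log_\rho k-C}$ transitions, whichever regular tree language over $\Gamma$ with yield $L(G)$ the teacher uses.*

*Proof.* Take the tree language accepted by the fta of Theorem 3.8 for $\Gamma=\{\sigma\}$. Its minimal partial fta arises by deleting useless states and merging equivalent ones, which increases neither $|Q|$ nor $|\delta|$. The first statement now follows from the quoted time bound. The second follows from Theorem 4.7. □

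## 5. Conclusion

The exponential gap between context-free grammars and deterministic tree automata is caused by keeping the skeletons of the grammar. If only the yield must be kept, the gap is polynomial over a fixed alphabet and quasi-polynomial in general, and its exponent is asymptotically $\log_\rho k$. The result also measures the value of labels on internal nodes: with a fixed number $\mu$ of binary labels we have $\rho=4\mu$, and the exponent is asymptotically $\log k/\log(4\mu)$.

The skeletons that achieve the upper bound encode information about the grammar, and they need not resemble a linguistically meaningful analysis. Corollary 4.9 should therefore be read as a statement about a cooperative teacher. It does not speed up the learning of a prescribed set of derivation trees.

Two questions remain open. First, the additive constants in our exponents dominate when $k$ is small. For two letters we obtain a polynomial upper bound but no superlinear lower bound, and it would be interesting to know whether nearly linear size is possible. Second, for skeletons of arbitrary rank, the constant $1/\log_2(3+2\sqrt2)=0.393\ldots$ is attained by partial automata. Completing these automata with a dead state would destroy the bound, because they use symbols of rank up to $B$. For total automata, which may choose the ranks they use, our results place the constant between $0.393\ldots$ and $1/2$. We do not know whether avoiding dead states is necessary to reach the smaller value.
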